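\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{game}[theorem]{Game}
\surroundwithmdframed{game}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}

\title{The scheduling game: learning rates, entropy, and the exact regret of multiplicative weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gravin, Peres and Sivan asked for the worst-case regret of multiplicative weights with $K$ experts when the learning rate may follow any schedule. They placed it between $0.68$ and $1$ times the constant-rate guarantee $\sqrt{(T/2)\log K}$, for even $K$.
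We show that, as $T\to\infty$, it is asymptotic to $\sqrt{(T/2)(\log(K/\sqrt2)-\gamma_K)}$, where $\gamma_K$ vanishes for even $K$ and is an explicit quantity of order $K^{-4}$ for odd $K$.
The optimal rate rises toward the horizon.
The formula is an instance of an area law for every smooth symmetric potential: the optimal regret is determined by the area under the potential's curvature, plotted against its entropy.
We also find the exact value for constant and for nonincreasing rates at every $K$, for random rates at every even $K$, and for a constant rate under geometric stopping.
Finally, for large $K$, no deterministic rule that chooses the rate from the data improves the leading constant of the anytime bound $\sqrt{t\log K}$ or achieves parameter-free quantile regret.
\end{abstract}

\section{Introduction}

Multiplicative weights has one tunable part, its learning rate.
With $K$ experts, gains in $[0,1]$, and a known horizon $T$, a constant rate guarantees regret $\sqrt{(T/2)\log K}$ \cite{cbl}.
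Gravin, Peres and Sivan \cite{gps} set the goal of computing the exact leading constant, for each $K$, when the rate is constant, nonincreasing, arbitrary, or random.
They showed that the guarantee is tight for the first two classes when $K$ is even.
For the other two they proved a lower bound of $2/3$ of the guarantee, refined it to $0.68$, and suggested that the guarantee is not tight for small $K$.
For odd $K$ their bounds lose a further factor $\sqrt{1-K^{-2}}$.

We approach the problem through the regret identity of Balsubramani's concentration game \cite{game,adaptive}.
That identity records the effect of changing the rate as an exact term, the \emph{retempering drift}, whose density is a rescaled relative entropy.
Upper bounds for decreasing rates use only the sign of this term.
Here both players optimize it, and the game reduces to a problem about a convex set in the plane.

\subsection{The game and its ledger}

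A learner is described by a potential $\Phi:\R^K\to\R$ whose gradient is a probability vector.
Multiplicative weights has $\Phi(x)=\log\sum_i e^{x(i)}$.

\begin{game}[The scheduling game]
Fix $K\ge2$, a horizon $T$, and a potential $\Phi$.
\begin{enumerate}[nosep]
\item The learner announces rates $\eta_1,\dots,\eta_T\in[0,\infty)$.
\item Nature picks gains $g_1,\dots,g_T\in[0,1]^K$, with running sums $G_t$ and $G_0=0$.
\item In round $t$ the learner plays $p_t=\nabla\Phi(\eta_tG_{t-1})$.
\end{enumerate}
Nature receives the regret $R_T=\max_iG_T(i)-\sum_{t=1}^T\inner{p_t}{g_t}$.
\end{game}

Following \cite{gps}, write $\Val_T^{\rm single}$, $\Val_T^{\rm dec}$ and $\Val_T^{\rm arb}$ for $\inf_\eta\sup_gR_T$ over constant, nonincreasing and arbitrary schedules.
In $\Val_T^{\rm rand}$ the rates are drawn independently from announced distributions, nature does not see the draws, and the payoff is $\E R_T$.

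Call $b_t=1/\eta_t$ the \emph{temperature} and $h(x)=\Phi(x)-\inner{\nabla\Phi(x)}{x}$ the \emph{entropy}.
For multiplicative weights, $h$ is the Shannon entropy of the play.
With positive rates and $b_0=b_{T+1}=0$, the identity of \cite{game} can be written
\begin{equation}\label{eq:ledger}
R_T=\sum_{t=1}^TP_t+\sum_{t=0}^T\int_{b_t}^{b_{t+1}}h(G_t/b)\,db
\end{equation}
where $P_t\ge0$ is a per-round curvature loss, defined in Section~\ref{sec:potentials}.
As in \cite{game}, we call this the \emph{ledger}.
The temperature starts and ends at zero, so the second term is a closed integral $\oint h\,db$, like the work done by a heat engine.
Nature wants high entropy while the temperature rises and low entropy while it falls.
But a play of low entropy also has low curvature, so nature cannot collect both terms in full while the learner cools.
A rising learning rate exploits this conflict.

\subsection{Main results}

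Put $\gamma_K=0$ for even $K$, and
\[
\gamma_K=\frac16\Bigl(\log\frac{K^2}{K^2-1}-\frac1{K^2}\Bigr)\qquad\text{for odd }K
\]

\begin{theorem}[Exact regret of multiplicative weights]\label{thm:main}
For multiplicative weights and every fixed $K\ge2$, as $T\to\infty$,
\[
\Val_T^{\rm single}\sim\sqrt{\tfrac T2\log K},\qquad
\Val_T^{\rm dec}\sim\sqrt{\tfrac T2(\log K-\gamma_K)},\qquad
\Val_T^{\rm arb}\sim\sqrt{\tfrac T2\bigl(\log\tfrac K{\sqrt2}-\gamma_K\bigr)}
\]
For even $K$, $\Val_T^{\rm rand}\sim\Val_T^{\rm arb}$.
\end{theorem}

With two experts, a schedule lowers the regret from $0.589\sqrt T$ to $0.416\sqrt T$.
The best possible algorithm achieves $0.399\sqrt T$ \cite{cover}.
With an odd number of experts, a nonincreasing schedule strictly beats every constant rate, in contrast with the even case.

One case of the problem in \cite{gps} is not determined exactly here: random rates with odd $K$.
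Theorem~\ref{thm:random} locates that value to within $1.5\%$ at $K=3$, and to relative error $O(K^{-3})$ in general.

Theorem~\ref{thm:area} is the general area law behind the three formulas.
Theorem~\ref{thm:geometric} closes the factor-two gap that \cite{gps} left under geometric stopping.
Theorem~\ref{thm:data} treats rates chosen from the data.

\section{Potentials, temperature, and the curvature profile}\label{sec:potentials}

Call $\Phi$ \emph{regular} if it has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item It is convex and invariant under permutations of the coordinates.
\item Its gradient is everywhere a probability vector.
\item Its Hessian is bounded, Lipschitz, and nonzero at the origin.
\item $\Phi(x)\ge\max_ix(i)$ for all $x$, and $\Phi(se_1)-s\to0$ as $s\to\infty$.
\end{enumerate}
Multiplicative weights is regular.
So is following the Gaussian-perturbed leader, whose potential $\E\max_i(x(i)+Z_i)$ has independent, identically distributed centered Gaussians $Z_i$.

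By (ii), adding a constant to every coordinate of $g_t$ changes neither the plays nor the regret.
We therefore let nature use any vector whose coordinates differ by at most one.
Nature \emph{idles} by playing $0$, so it can act on any subsequence of the rounds.

Define
\begin{gather*}
F_b(G)=b\,\Phi(G/b),\qquad F_0(G)=\max_iG(i),\qquad
v(x)=4\max_{g\in[0,1]^K}g^\top\nabla^2\Phi(x)\,g,\\
h_0=\Phi(0),\qquad x_t=\eta_tG_{t-1},\qquad
P_t=F_{b_t}(G_t)-F_{b_t}(G_{t-1})-\inner{p_t}{g_t}
\end{gather*}
We call $v$ the \emph{curvature}.
For multiplicative weights, $P_t$ is the intrinsic-time loss $\eta_tQ_t$ of \cite{game}.

\begin{proposition}[The ledger and its tangent bounds]\label{prop:ledger}
Let $\Phi$ be regular and the rates positive.
Then $0=\inf h\le h\le h(0)=h_0$, identity \eqref{eq:ledger} holds, and
\begin{equation}\label{eq:tangent}
F_{b'}(G)-F_b(G)\ge(b'-b)\,h(G/b)\qquad(b>0,\ b'\ge0)
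\end{equation}
Moreover, for any reference value $b_0\ge0$,
\begin{equation}\label{eq:upper}
R_T\le b_0h_0+\sum_{t=1}^T\bigl[P_t+(b_t-b_{t-1})h(x_t)\bigr],
\qquad
P_t=\frac{\eta_t}2\,g_t^\top\nabla^2\Phi(x_t)g_t+O(\eta_t^2)
\end{equation}
For multiplicative weights the last error is at most $\eta_t^2/24$ in absolute value, and $P_t\le\eta_t/8$.
\end{proposition}

Thus the state matters only through the pair $(h,v)$.
Let $\cC\subset\R^2$ be the closed convex hull of $\{(h(x),v(x)):x\in\R^K\}$.
The \emph{profile} of $\Phi$ is its upper boundary,
\[
\phi(s)=\max\{w:(s,w)\in\cC\},\qquad 0\le s\le h_0
\]
It is concave and upper semicontinuous on a compact interval, hence continuous.
Put $v_*=\max\phi$.

\section{The area law}\label{sec:area}

\begin{theorem}[Area law]\label{thm:area}
For every regular potential and each of the classes single, dec and arb, $\Val_T\sim\sqrt{TA/2}$, where
\[
A^{\rm single}=v_*h_0,\qquad
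A^{\rm dec}=\int_0^{h_0}\max_{s'\ge s}\phi(s')\,ds,\qquad
A^{\rm arb}=\int_0^{h_0}\phi(s)\,ds
\]
\end{theorem}

The learner's strategy is an equalizer.
It moves a reference entropy $s_t$ from $h_0$ down to $0$, sweeping out equal areas in equal times, and takes the temperature proportional to the height of the profile at $s_t$.
The drift then cancels the slope of the profile, so nature gains nothing by choosing a different entropy.

Nature's strategy has two parts.
An upcrossing argument first shows that a schedule with regret $O(\sqrt T)$ is, on most rounds, close to a step function with boundedly many steps.
Nature then holds the curvature proportional to the temperature, which earns the same curvature loss in every round.
Among the points of $\cC$ with at least that curvature, it takes the one of largest entropy while the temperature rises and the one of smallest entropy while it falls.
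The integral $\oint h\,db$ then measures the area under $\phi$.

As a check, take two experts and Gaussian perturbations of variance $1/2$.
Then $h(x)$ is the standard normal density at $x(1)-x(2)$, and $v=4h$.
So $A^{\rm arb}=2h_0^2=1/\pi$, which gives Cover's minimax value $\sqrt{T/(2\pi)}$ \cite{cover}.

\section{Multiplicative weights: fixed, random, and geometric settings}\label{sec:mw}

\subsection{The profile and an explicit schedule}

For $|u|\le1$ let
\[
d(u)=\frac{1+u}2\log\frac{1+u}{1+1/K}+\frac{1-u}2\log\frac{1-u}{1-1/K}
\]
Put $h_*=\log K$ for even $K$, and $h_*=\log K-d(0)=\frac12\log(K^2-1)$ for odd $K$.

\begin{proposition}[Profile of multiplicative weights]\label{prop:profile}
On $[0,h_*]$ the profile is $\phi(s)=\min\{1,s/\log2\}$.
For odd $K$ the remaining arc is $\phi(\log K-d(u))=1-u^2$, $0\le u\le1/K$.
In both cases $\int_{h_*}^{\log K}(1-\phi)=\gamma_K$.
\end{proposition}

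The constant-rate bound corresponds to the rectangle $[0,\log K]\times[0,1]$.
Raising the rate at the end of the game removes a triangle of area $\frac12\log2$ from its upper left corner.
When $K$ is odd, the uniform distribution cannot be split into equal halves, and lowering the rate at the start removes area $\gamma_K$ from the upper right corner.
The first saving has a simple nonasymptotic form.

\begin{proposition}[An explicit schedule]\label{prop:explicit}
For all $K\ge2$ and $T\ge1$, the rates
\[
\eta_t=\max\Biggl\{\sqrt{\frac{8\log(K/\sqrt2)}T},\ \sqrt{\frac{4\log2}{T+1-t}}\Biggr\}
\]
guarantee $R_T\le\sqrt{(T/2)\log(K/\sqrt2)}+\frac18\log T+1$.
\end{proposition}

\subsection{Random rates}

Against random rates nature cannot follow the temperature.
It can instead eliminate experts at random times, chosen so that its expected pair $(h,v)$ sweeps out area at a constant speed.

\begin{theorem}[A lower bound that ignores the schedule]\label{thm:random}
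Let $A'=\log(K/\sqrt2)$ for even $K$, and $A'=\log(K/\sqrt2)-\frac1{2K^2}\log\frac K{K-1}$ for odd $K$.
For each $T$ there is one distribution on gain sequences under which every schedule has $\E R_T\ge(1-o(1))\sqrt{TA'/2}$, uniformly over schedules.
The same lower bound therefore holds for $\Val_T^{\rm rand}$.
\end{theorem}

\subsection{Geometric stopping}

Let the game last $N$ rounds, where $\Pr[N\ge t]=(1-\delta)^{t-1}$ and $N$ is independent of play.
Let $\Val_\delta$ be the minimax value of $\E R_N$ over constant rates.

\begin{theorem}[Exact value under geometric stopping]\label{thm:geometric}
For every $K\ge2$,
\[
\lim_{\delta\to0}\sqrt\delta\,\Val_\delta=\max_{1/2\le w\le1}\sqrt{2w(1-w)\log(Kw)}
\]
\end{theorem}

At $K=2$ this is the constant $0.391$ of \cite{gps}.
For larger $K$, that paper placed the limit between $\frac12\sqrt{(\log K)/2}$ and $\sqrt{(\log K)/2}$.

\section{Rates chosen from the data}\label{sec:data}

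A \emph{tuning rule} chooses $\eta_t\in[0,\infty)$ as an arbitrary deterministic function of $g_1,\dots,g_{t-1}$, and plays $p_t(i)\propto e^{\eta_tG_{t-1}(i)}$.
The rates need not be monotone.
Even so, a single temperature links two things.
To give noticeable weight to a few leaders among many experts, the learner must use a large rate, and a large rate incurs a large curvature loss.

\begin{theorem}[Limits of tuning]\label{thm:data}
For large $K$ and every tuning rule, there is an infinite gain sequence with both of the following properties.
The error terms are uniform as $K\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item $\limsup_{t\to\infty}R_t/\sqrt t\ge\sqrt{\log K-O(\log\log K)}$.
\item Suppose $T\ge\log^4K$, $\sqrt T\le B\le\sqrt T\log K$, and $R_T\le B$.
Then at time $T$ the learner trails \emph{every} expert by at least $(1-o(1))\,T\log K/(8B)$.
\end{enumerate}
\end{theorem}

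By \eqref{eq:upper}, the familiar schedule $\eta_t=2\sqrt{(\log K)/t}$ has $R_t\le\sqrt{t\log K}$, so (a) is sharp to leading order.
An algorithm of Cai et al.\ achieves $(1+o(1))\sqrt{(t/2)\log K}$ at all times (see \cite[Remark~2.12]{calder}).
Part (a) shows that no tuning rule matches it.

By (b), a rule with regret $O(\sqrt{T\log K})$ against the best expert can be made to suffer $\Omega(\sqrt{T\log K})$ against the median expert.
Parameter-free algorithms have regret $O(\sqrt{T(1+\log(1/\varepsilon))})$ against the top $\varepsilon$-quantile for all $\varepsilon$ at once \cite{op}.
No tuning rule has that guarantee.

\section{Related work}

The closest work is \cite{gps}.
The problem, the four classes of schedules, and the geometric model come from there.
So do the two basic moves of our adversaries, alternating a gain vector with its complement and repeating one vector, and the idea of starting the repetition at a random time.
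Their finite-horizon adversary alternates while all experts are tied and then advances a single expert.
Ours also alternates at intermediate entropies, which is where the remaining regret lies.

Identity \eqref{eq:ledger} is the decomposition of \cite{game,adaptive}, written in temperature and for a general potential.
The formula for the temperature derivative, and the view of the ledger as the integral of an exact differential, are from \cite{game}.
The minimax problems in that paper constrain nature by a cumulant budget, under which even a concentrated play can be made to lose the full budget.
Bounded gains tie curvature to entropy, and that tie produces the profile.
Inequality \eqref{eq:upper} is a form of the standard analysis of gradient-based prediction \cite{alst}.

Temperatures that fall like $\sqrt{T-t}$ occur in the heat potentials of \cite{kkw}.
Rakhlin, Shamir and Sridharan \cite{rss} choose the exponential-weights rate from the data and the remaining time, and recover the constant-rate guarantee.
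Increasing rates are used to create negative regret terms in \cite{bel}.
The minimax regret over all algorithms is a different problem, governed by a nonlinear PDE \cite{dk}; see \cite{calder} for its current state.

Data-dependent rates are developed in \cite{adahedge}, and quantile regret in \cite{cfh,op}.
Even-Dar, Kearns, Mansour and Wortman \cite{ekmw} proved a product tradeoff between regret to the best expert and regret to the average, for algorithms that depend only on the current gaps.
Theorem~\ref{thm:data}(b) has the same shape, but allows arbitrary dependence on the history and carries a factor $\log K$.

\section{Discussion}

The area law computes what any deterministic schedule can do for a regular potential, without backward induction.
For multiplicative weights, the saving is an additive constant next to $\log K$.
It is substantial for a few experts and vanishes in relative terms as $K$ grows.
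The asymptotic error terms in Theorems~\ref{thm:area} and~\ref{thm:random} are for fixed $K$.

Two questions remain.
The first is the exact value for random rates at odd $K$.
A mixture of temperatures is not a rescaling of one potential, so Theorem~\ref{thm:area} does not apply, and Theorem~\ref{thm:random} replaces the curved arc of the profile by a chord.
The second is the exact value of tuning rules at a fixed $K\ge3$.
Rules that are both random and data-dependent are not covered here.

\appendix
\section{Proofs}

Write $\theta(s)=\partial_1\Phi(se_1)$.
By convexity and symmetry, $\theta$ is nondecreasing, $\theta(0)=1/K$, and $\theta'(0)>0$.
Fix $s_*,c>0$ such that
\begin{equation}\label{eq:theta}
\theta'\ge c\quad\text{and}\quad\theta\le\tfrac34\qquad\text{on }[0,s_*]
\end{equation}

\subsection{Proofs from Section~\ref{sec:potentials}}

\begin{proof}[Proof of Proposition~\ref{prop:ledger}]
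Since $\Phi(x)\ge\max_ix(i)\ge\inner{\nabla\Phi(x)}x$, we have $h\ge0$.
Convexity gives $h(x)\le\Phi(0)$.
Integrating the gradient from $0$ to $x$ gives $\Phi(x)\le h_0+\max_ix(i)$, so $0\le F_b-F_0\le bh_0$.
With $x=G/b$,
\[
\partial_bF_b(G)=h(x),\qquad\partial_b^2F_b(G)=b^{-1}x^\top\nabla^2\Phi(x)x\ge0
\]
Hence $b\mapsto F_b(G)$ is continuous and convex on $[0,\infty)$, which proves \eqref{eq:tangent}.
Taking $b=1$ and $b'=2$ there gives $h(se_1)\le2\Phi(se_1/2)-\Phi(se_1)\to0$.

The $t$th integral in \eqref{eq:ledger} equals $F_{b_{t+1}}(G_t)-F_{b_t}(G_t)$.
The right side of \eqref{eq:ledger} therefore telescopes to $F_0(G_T)-\sum_t\inner{p_t}{g_t}=R_T$.
The last integral is nonpositive.
By \eqref{eq:tangent} at $b=b_t$, the integral indexed by $t-1$ is at most $(b_t-b_{t-1})h(x_t)$.
This proves the inequality in \eqref{eq:upper} with $b_0=0$.
Its right side does not depend on $b_0$, because $h(x_1)=h_0$.

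The expansion of $P_t$ is Taylor's theorem.
For multiplicative weights, $\eta_tP_t$ is the centered cumulant generating function of $g_t$ under $p_t$, evaluated at $\eta_t$.
Its second and third derivatives are central moments of a variable of range at most one, so both are at most $1/4$ in absolute value.
This gives the two explicit bounds.
\end{proof}

\subsection{Proofs from Section~\ref{sec:area}}

\begin{proof}[Proof of Theorem~\ref{thm:area}, upper bound]
Let $\psi\ge\phi$ be a positive concave polynomial on $[0,h_0]$.
Put $\bar A=\int_0^{h_0}\psi$ and $\beta=\sqrt{T/(8\bar A)}$.
For $0\le t\le T$ define $s_t$ and $b_t$ by
\[
\int_0^{s_t}\psi=\bar A(1-t/T),\qquad b_t=\beta\psi(s_t)
\]
Then $s_{t-1}-s_t=\bar A/(T\psi(s_t))+O(T^{-2})$, and so
\[
b_t-b_{t-1}=-\frac{\psi'(s_t)}{8b_t}+O(T^{-3/2})
\]
Concavity gives $v(x_t)\le\psi(s_t)+\psi'(s_t)(h(x_t)-s_t)$.
Since $P_t\le v(x_t)/(8b_t)+O(1/T)$, the terms involving $h(x_t)-s_t$ cancel:
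\[
P_t+(b_t-b_{t-1})h(x_t)\le\frac1{8\beta}+(b_t-b_{t-1})s_t+O(1/T)
\]
Insert this in \eqref{eq:upper} and sum by parts, using $s_0=h_0$ and $s_T=0$:
\[
R_T\le\frac T{8\beta}+\sum_{t=1}^Tb_{t-1}(s_{t-1}-s_t)+O(1)
=\frac T{8\beta}+\beta\bar A+O(1)=\sqrt{T\bar A/2}+O(1)
\]
The rates are constant if $\psi$ is constant, and nonincreasing if $\psi$ is nonincreasing.
For the class single take $\psi=v_*$.
For dec and arb, approximate the concave function $\max_{s'\ge s}\phi(s')$ or $\phi(s)$ by a Bernstein polynomial, and add a small positive constant.
Bernstein polynomials converge uniformly and preserve nonnegativity, concavity and monotonicity.
So $\bar A$ can be made arbitrarily close to $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}, lower bound]
Put $C_0=\sqrt{v_*h_0/2}$.
We may assume that the schedule has regret at most $C_0\sqrt T$ on every sequence, since otherwise there is nothing to prove.
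Fix $\varepsilon,\xi\in(0,1/4)$ and a finite set $X\subset\R^K$ containing $0$.
Implied constants may depend on $\Phi,\varepsilon,\xi,X$, but not on $T$ or the schedule.
Take $T$ large and write $a_t=\eta_t\sqrt T$.
In each strategy below, nature idles on all rounds not mentioned.

\emph{Step 1: extreme rates are rare.}
Put $a_-=s_*/(5C_0)$.
Suppose $\lceil5C_0\sqrt T\rceil$ rounds have $a_t<a_-$.
Playing $e_1$ on those rounds yields regret at least $1/4$ in each, by \eqref{eq:theta}, which is too much.
So only $O(\sqrt T)$ rounds have $a_t<a_-$.

Put $a_+=\max\{2a_-,\,2C_0/(c\varepsilon)\}$.
Pair up the rounds with $a_t>a_+$ and play $e_1,-e_1$ on each pair.
A pair whose second rate is $\eta$ adds $\theta(\eta)-\theta(0)\ge ca_+/\sqrt T$ to the regret.
So at most $\varepsilon T+1$ rounds have $a_t>a_+$.

\emph{Step 2: there are few oscillations.}
Fix $0<a<a'$.
Put $r=s_*/a'$ and choose $r'>0$ with $a(r+r')<s_*$.
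Let $n=\lfloor r'\sqrt T\rfloor$.
After the first $\lfloor r\sqrt T\rfloor$ rounds, scan forward until $n$ rounds with $a_t\le a$ have been found, then until $n$ rounds with $a_t\ge a'$ have been found, and repeat.

Nature plays $e_1$ on the initial rounds.
In every completed cycle it plays $e_1$ on the $n$ rounds of the first kind and $-e_1$ on the $n$ rounds of the second kind.
The weight of expert $1$ is at most $\theta(a(r+r'))$ on the former and at least $\theta(s_*)$ on the latter.
Each cycle thus adds at least $nc(s_*-a(r+r'))=\Omega(\sqrt T)$ to the regret against expert $1$, and the initial rounds add a nonnegative amount.
So there are $O(1)$ cycles.
The scan therefore splits $\{1,\dots,T\}$ into $O(1)$ intervals, each containing either $O(\sqrt T)$ rounds with $a_t\le a$ or $O(\sqrt T)$ rounds with $a_t\ge a'$.

Apply this to all consecutive pairs in a finite geometric grid of ratio $\sqrt{1+\xi}$ covering $[a_-,2a_+]$, and take the common refinement of the partitions.
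In each interval and for each grid pair, discard the rounds of the rare kind.
Also discard the rounds found in Step 1, and any interval left with fewer than $T^{0.9}$ rounds.
Call the surviving parts of the intervals \emph{stages}.
There are $J=O(1)$ stages, with at least $(1-\varepsilon)T-o(T)$ rounds in all.
No stage contains rounds of both kinds for any grid pair.
Hence any two rates in a stage are within a factor $1+\xi$.

\emph{Step 3: nature's moves.}
By pigeonhole, the first $\lceil T^{0.8}\rceil$ rounds of a stage contain at least $T^{0.6}$ rounds whose values $a_t$ lie within $T^{-0.1}$ of each other.
So do its last $\lceil T^{0.8}\rceil$ rounds.
Call these sets \emph{windows}, and number them $1,\dots,2J$ in time order.
Let $\tau_i=\Theta(\sqrt T)$ be the temperature of one round in window $i$, and put $\tau_0=\tau_{2J+1}=0$.

Choose any $y_1,\dots,y_{2J}\in X$, put $y_0=0$, and let $S_i=\tau_iy_i$.
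In window $i$ nature moves the cumulative gain from $S_{i-1}$ to $S_i$ in equal steps.
The steps have size $O(T^{-0.1})$, so they are legal.
For $G$ on the segment from $G_{t-1}$ to $G_t$ we have $\|\eta_tG_{t-1}-G/\tau_i\|=O(T^{-0.1})$.
The whole move has length $O(\sqrt T)$ and $\nabla\Phi$ is Lipschitz, so the learner's gain in the window is
\[
F_{\tau_i}(S_i)-F_{\tau_i}(S_{i-1})+O(T^{0.4})
\]

For odd $i$, windows $i$ and $i+1$ lie in one stage.
Pair up consecutive rounds of that stage between the two windows, and let $n_i$ be the number of paired rounds.
Then $\sum_{i\text{ odd}}n_i\ge(1-2\varepsilon)T$.
On each pair nature plays $\sigma g,-\sigma g$, where $g$ attains $v(y_i)$ and $\sigma=\pm1$.
If $\eta$ is the second rate of the pair, the learner's gain on the pair, averaged over $\sigma$, is
\[
-\tfrac12\inner{\nabla\Phi(\eta S_i+\eta g)-\nabla\Phi(\eta S_i-\eta g)}g
=-\eta\,g^\top\nabla^2\Phi(\eta\tau_iy_i)g+O(1/T)
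\]
Since $|\eta\tau_i-1|\le\xi$, this is at most $-v(y_i)/(4\tau_i)+C_1\xi/\sqrt T+O(1/T)$, where $C_1$ depends only on $\Phi,\varepsilon,X$.
Nature picks the sign that gives the learner less.

The best expert ends with $F_0(S_{2J})$, and
\[
F_0(S_{2J})-\sum_{i=1}^{2J}\bigl[F_{\tau_i}(S_i)-F_{\tau_i}(S_{i-1})\bigr]
=\sum_{i=0}^{2J}\bigl[F_{\tau_{i+1}}(S_i)-F_{\tau_i}(S_i)\bigr]
\]
The term $i=0$ on the right equals $\tau_1h_0$.
Applying \eqref{eq:tangent} to the others gives
\begin{equation}\label{eq:lower}
\sup_gR_T\ge\sum_{i=0}^{2J}(\tau_{i+1}-\tau_i)h(y_i)+\sum_{i\text{ odd}}\frac{n_iv(y_i)}{8\tau_i}-C_1\xi\sqrt T-O(T^{0.4})
\end{equation}
The two sums are linear in the pairs $(h(y_i),v(y_i))$, which are chosen independently for $i\ge1$.
So \eqref{eq:lower} remains true when each such pair is replaced by any point of the convex hull $\cC_X$ of $\{(h(x),v(x)):x\in X\}$.

\emph{Step 4: the area.}
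Let $v_X=\max_Xv>0$.
For $0\le\lambda\le v_X$, let $H^+(\lambda)$ and $H^-(\lambda)$ be the largest and smallest first coordinates among points of $\cC_X$ whose second coordinate is at least $\lambda$.
Then $H^+\ge H^-$, $H^+$ is nonincreasing, $H^-$ is nondecreasing, and $H^+(0)=h_0$.
Put
\[
\beta=\max_i\tau_i/v_X,\qquad\lambda_i=\min\{\tau_i,\tau_{i+1}\}/\beta
\]
Choose the $i$th point to have second coordinate at least $\lambda_i$.
Take its first coordinate to be $H^+(\lambda_i)$ if $\tau_{i+1}\ge\tau_i$, and $H^-(\lambda_i)$ otherwise.
For $i=0$ this agrees with $y_0=0$.

For odd $i$ we have $\lambda_i/\tau_i\ge1/(\beta(1+\xi))$.
So the second sum in \eqref{eq:lower} is at least $(1-2\varepsilon)T/(8\beta(1+\xi))$.
In the first sum, an upward step contributes at least $\int_{\tau_i}^{\tau_{i+1}}H^+(b/\beta)\,db$, and a downward step at least $-\int_{\tau_{i+1}}^{\tau_i}H^-(b/\beta)\,db$.
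Almost every level in $(0,\beta v_X)$ is crossed equally often in each direction, and at least once.
Hence the first sum is at least $\beta A_X$, where
\[
A_X=\int_0^{v_X}\bigl(H^+(\lambda)-H^-(\lambda)\bigr)\,d\lambda
\]
For nonincreasing rates the only downward step is the last, where $\lambda_{2J}=0$.
In that class we may therefore replace $H^-(\lambda)$ by $H^-(0)$ in $A_X$.
For constant rates the only upward step is the first, and we may also replace $H^+(\lambda)$ by $h_0$.
In each class, AM--GM gives
\[
\sup_gR_T\ge\sqrt{\frac{(1-2\varepsilon)TA_X}{2(1+\xi)}}-C_1\xi\sqrt T-O(T^{0.4})
\]
Let $T\to\infty$, then $\xi\to0$, then $\varepsilon\to0$.

Finally let $X$ increase to a countable dense set, so that $\cC_X\to\cC$ in Hausdorff distance.
Fix $0\le\lambda<v_*$.
A point of $\cC$ of height at least $\lambda$ can be moved slightly toward a highest point, making its height exceed $\lambda$, and then approximated in $\cC_X$.
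Thus $H^\pm(\lambda)$ converge to the endpoints of the interval $\{\phi\ge\lambda\}$.
Dominated convergence and the layer-cake formula give $A_X\to A$ in each class.
\end{proof}

\subsection{Proofs from Section~\ref{sec:mw}}

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
With $p=\nabla\Phi(x)$, the entropy $h(x)$ is the Shannon entropy $H(p)$.
The form $g^\top\nabla^2\Phi(x)g$ is the variance of $g$ under $p$, which is convex in $g$.
Hence $v=\max_E4p(E)(1-p(E))$, over sets $E$ of experts.
Since $\cC$ is closed, we may let $p$ range over the whole simplex.

Let $p(E)=(1-u)/2$.
The entropy of $p$ is at least that of the two-cell partition, so
\begin{equation}\label{eq:topsoe}
H(p)\ge\log2-\sum_{n\ge1}\frac{u^{2n}}{2n(2n-1)}\ge(1-u^2)\log2
\end{equation}
The second step uses that the coefficients sum to $\log2$; this binary inequality is known \cite{topsoe}.
Thus $v\le\min\{1,H(p)/\log2\}$.
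The points $(0,0)$ and $(\log2,1)$ are attained, as is $(\log K,1)$ for even $K$.
This settles the even case.

Let $K$ be odd.
Spreading mass $(1-u)/2$ evenly over $(K-1)/2$ experts, and the rest evenly over the others, gives entropy $\log K-d(u)$ and curvature at least $1-u^2$.
Conversely, suppose $H(p)=\log K-d(w)$ with $0<w\le1/K$.
Take any $E$, with $|E|\le(K-1)/2$ after complementing, and write $p(E)=(1-u)/2$.
If $u<w$, then $p(E)>(1-1/K)/2\ge|E|/K$.
Data processing for the relative entropy from the uniform distribution, and monotonicity of binary relative entropy in its second argument, then give $\log K-H(p)\ge d(u)$.
But $d'(u)=\artanh u-\artanh(1/K)$ is negative for $u<1/K$, so $d(u)>d(w)$, a contradiction.
Hence $u\ge w$ and $v\le1-w^2$.

The slope along the arc is $-2u/(\artanh(1/K)-\artanh u)$, which starts at zero and decreases.
The claimed function is therefore concave, dominates every attained point, and has its graph in $\cC$.
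So it equals $\phi$.
Integration by parts gives
\[
\int_{h_*}^{\log K}(1-\phi)=\int_0^{1/K}u^2\bigl(\artanh\tfrac1K-\artanh u\bigr)du=\int_0^{1/K}\frac{u^3\,du}{3(1-u^2)}=\gamma_K\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Put $A=\log(K/\sqrt2)$, $\beta=\sqrt{T/(8A)}$, $b_0=\beta$, and $n=\lfloor4\beta^2\log2\rfloor\le T$.
If $n=0$, the rate is constant, and $R_T\le\beta\log K+T/(8\beta)=\sqrt{TA/2}+\frac12\beta\log2$ with $\beta<1$.

Let $n\ge1$, so that $1/\beta\le1/b_T=2\sqrt{\log2}$.
In \eqref{eq:upper}, each of the first $T-n$ brackets is at most $1/(8\beta)$, and the next is at most $1/(8b_T)$.
In every later round $b_{t-1}^2-b_t^2=1/(4\log2)$, so $(b_{t-1}-b_t)\log2\ge1/(8b_{t-1})$.
By \eqref{eq:topsoe}, $h(x_t)\ge v(x_t)\log2$.
The bracket is then at most
\[
\frac{v(x_t)}8\Bigl(\frac1{b_t}-\frac1{b_{t-1}}\Bigr)+\frac1{24b_t^2}
\le\frac18\Bigl(\frac1{b_t}-\frac1{b_{t-1}}\Bigr)+\frac{\log2}{6(T+1-t)}
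\]
Summing, and using $n\ge4\beta^2\log2-1$,
\[
R_T\le\beta A+\frac T{8\beta}+\frac3{8b_T}+\frac{\log2}6(1+\log T)\le\sqrt{TA/2}+\tfrac18\log T+1\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
List the distinct members of $\{K,2\lfloor K/2\rfloor,2,1\}$ as $k_0>\dots>k_M$.
Put
\[
w_j=\lfloor k_j/2\rfloor/k_j,\qquad v_j=4w_j(1-w_j),\qquad\Delta_j=\log(k_{j-1}/k_j)
\]
Let $\psi$ interpolate the points $(\log k_j,v_j)$ linearly.
Its integral is $A'$.
Define $s(y)$ on $[0,1]$ by $\int_0^{s(y)}\psi=A'(1-y)$, and let $I_j=\{y:\log k_j<s(y)<\log k_{j-1}\}$.
Draw independent $U_j\in I_j$ with distribution functions $q_j(y)=(\log k_{j-1}-s(y))/\Delta_j$.
On $I_j$,
\begin{equation}\label{eq:clock}
\Delta_jq_j'(y)=A'/\psi(s(y)),\qquad(1-q_j(y))v_{j-1}+q_j(y)v_j=\psi(s(y))
\end{equation}

\emph{The gains.}
A fair coin decides whether nature idles in round $1$.
The remaining rounds form consecutive pairs, and a leftover round is idle.
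\emph{Push} $j$ gives gain $1$ to experts $1,\dots,k_j$, and $0$ to the rest, for $\ell=2\lceil T^{3/4}\rceil$ rounds.
It begins with the first pair that starts at or after time $TU_j$ and after the previous push has ended.
Every other pair is a \emph{loop}.
If $j$ pushes are complete, a loop plays $\sigma\one_E,-\sigma\one_E$, where $E=\{1,\dots,\lfloor k_j/2\rfloor\}$ and $\sigma$ is a fresh fair sign.

Let $r_t(\eta)=\E[g_t(1)-\inner{\nabla\Phi(\eta G_{t-1})}{g_t}]$, so that $\E R_T\ge\sum_tr_t(\eta_t)$.
For $\eta\ge0$ every kind of round contributes a nonnegative amount.
In a push, expert $1$ has the largest gain.
The first round of a loop has mean zero.
The second has nonnegative mean, because the weight of $E$ increases with the gains of its members.

Fix a compact subset of $I_j$, let $y=t/T$ lie in it, and abbreviate $\psi=\psi(s(y))>0$.
All estimates below are uniform in such $t$.
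For large $T$, earlier pushes end before round $t-\ell$, and later pushes have not begun by round $t$.

\emph{Pushes.}
For each integer $0\le m<\ell$, push $j$ began in round $t-m$ with probability $(1+o(1))q_j'(y)/T$.
On that event the first $k_j$ experts lead the next $k_{j-1}-k_j$ by $m$.
The round's regret is then at least $\chi(\eta m)$, where
\[
\chi(x)=\frac{k_{j-1}-k_j}{k_{j-1}-k_j+k_je^x},\qquad\int_0^\infty\chi=\Delta_j
\]
Since $\chi$ decreases, $\sum_{m<\ell}\chi(\eta m)$ is nonincreasing in $\eta$ and is at least $\eta^{-1}\int_0^{\eta\ell}\chi$.
For $\eta\ge T^{-2/3}$ we have $\eta\ell\ge T^{1/12}$.
By \eqref{eq:clock}, pushes thus contribute at least
\[
(1-o(1))\,\frac{A'}{\psi\,T\max\{\eta,T^{-2/3}\}}
\]

\emph{Loops.}
Let $\eta\ge T^{-2/3}$.
Round $t$ closes a loop after $j-1$ pushes with probability $\frac12(1-q_j(y))+o(1)$, and after $j$ pushes with probability $\frac12q_j(y)+o(1)$.
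After $i$ pushes, the experts beyond $k_i$ trail expert $k_i$ by at least $\ell$, so their total weight is at most $Ke^{-T^{1/12}}$.
Up to an error of that order, the round's mean regret is
\[
\frac12\Bigl(\frac{w_ie^\eta}{w_ie^\eta+1-w_i}-\frac{w_ie^{-\eta}}{w_ie^{-\eta}+1-w_i}\Bigr)
\]
This is nondecreasing in $\eta$ and equals $(1+o(1))\eta v_i/4$ as $\eta\to0$.
By \eqref{eq:clock}, loops contribute at least $(1-o(1))\psi\min\{\eta,T^{-1/3}\}/8$.

For $T^{-2/3}\le\eta\le T^{-1/3}$, AM--GM gives $r_t(\eta)\ge(1-o(1))\sqrt{A'/(2T)}$.
Outside that range one contribution alone is $\Omega(T^{-1/3})$, which is larger.
Sum over $t$, and let the compact sets exhaust the intervals $I_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:profile}, the three areas in Theorem~\ref{thm:area} are $\log K$, $\log K-\gamma_K$, and $\log K-\frac12\log2-\gamma_K$.
The last claim follows from Theorem~\ref{thm:random} and $\Val_T^{\rm rand}\le\Val_T^{\rm arb}$.
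\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometric}]
At a constant rate $\eta=a\sqrt\delta>0$, identity \eqref{eq:ledger} reads $R_n=\sum_{t\le n}P_t+\eta^{-1}\log(K\max_ip_{n+1}(i))$.
Hence
\begin{equation}\label{eq:geo}
\E R_N=\sum_{t\ge1}(1-\delta)^{t-1}\Bigl[P_t+\frac\delta\eta\log\bigl(K\max_ip_{t+1}(i)\bigr)\Bigr]
\end{equation}
and every bracket is nonnegative.
Let $f(a,w)=aw(1-w)/2+\log(Kw)/a$, which is concave in $w$.
The maximum of $w(1-w)\log(Kw)$ on $[1/2,1]$ is attained at an interior point $w_*$, since the derivative is positive at $1/2$ and the value is zero at $1$.
Let $\mu=\sqrt{2w_*(1-w_*)\log(Kw_*)}$.
Then $\min_af(a,w_*)=\mu$, attained at $a_*=\mu/(w_*(1-w_*))$.
Stationarity of $w_*$ gives $\partial_wf(a_*,w_*)=0$, so also $\max_wf(a_*,w)=\mu$.

For the upper bound, take $a=a_*$ and let $w_t=\max\{1/2,\max_ip_t(i)\}$.
Then $v(x_t)\le4w_t(1-w_t)$ and $\max_ip_{t+1}(i)\le e^\eta w_t$.
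Each bracket in \eqref{eq:geo} is at most $\sqrt\delta f(a_*,w_t)+O(\delta)$, so $\E R_N\le\mu/\sqrt\delta+O(1)$.

For the lower bound, pass to a sequence $\delta\to0$ along which $a$ converges in $[0,\infty]$.
If $a\to0$, nature always plays $e_1$.
Every round has nonnegative regret, at least $1/4$ while $\eta(t-1)\le s_*$, so $\sqrt\delta\,\E R_N\to\infty$.
This includes $\eta=0$.
If $a\to\infty$, nature alternates $e_1$ and $-e_1$.
Each pair adds at least $c\min\{\eta,s_*\}$, with the same conclusion.
Otherwise nature raises expert $1$ until its weight is $w_*$, which takes $O(\delta^{-1/2})$ rounds, and then alternates.
Every later bracket in \eqref{eq:geo} equals $\sqrt\delta(f(a,w_*)+o(1))\ge\sqrt\delta(\mu-o(1))$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:data}}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
Put $m=\lfloor K/2\rfloor$, $\rho=(\log K)^{-2}$ and $\Lambda=\log(\rho m)$.
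Take $K$ large enough that $\rho<1$ and $\Lambda>0$.
Let $u$ have entries $\frac12,-\frac12,\frac12,-\frac12,\dots$ on the first $2m$ experts, and $0$ on the last expert if $K$ is odd.
Nature keeps the state in the form
\[
G_t=L_t(e_1+e_2)+\omega_tu,\qquad L_t\ge0,\quad\omega_t\in\{0,1\}
\]
In round $t$ it computes $p_t$.
If $p_t(1)+p_t(2)<\rho$, it plays $e_1+e_2$.
Otherwise it plays $u$ if $\omega_{t-1}=0$ and $-u$ if $\omega_{t-1}=1$; call the latter a \emph{closing} round.
The rule is shown the equivalent legal gains $\frac12\one\pm u$.
By time $t$ there are $\lfloor(t-L_t)/2\rfloor$ closing rounds.

Let $Z_t=\rho L_t-\sum_{s\le t}\inner{p_s}{g_s}$.
Playing $e_1+e_2$ increases $Z$.
Playing $u$ leaves it unchanged, by symmetry within each pair.
The first pair has $e^{\eta_tL_{t-1}}\ge1$ times the weight of each other pair, so $p_t(1)+p_t(2)\le e^{\eta_tL_{t-1}}/m$.
A closing round therefore has $\eta_tL_t\ge\Lambda$.
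In such a round the paired experts carry weight at least $1-1/K$, and the mean of $u$ within each pair is $\frac12\tanh(\eta_t/2)$.
Thus $Z$ is nondecreasing from $Z_0=0$, and in a closing round
\begin{equation}\label{eq:closing}
Z_t-Z_{t-1}\ge\tfrac12(1-1/K)\tanh\frac\Lambda{2L_t}
\end{equation}
Also $R_t\ge Z_t+(1-\rho)L_t$, and the learner trails every expert by at least $Z_t-\rho L_t-\frac12$.

(a) Suppose $\limsup R_t/\sqrt t<C<\infty$, and put $z=\liminf Z_t/\sqrt t\in[0,C)$.
Then $(1-\rho)L_t\le(C-z)\sqrt t$ for large $t$.
In particular the $n$th closing round occurs at time $(2+o(1))n$.
With $\kappa=(1-1/K)(1-\rho)\Lambda$, inequality \eqref{eq:closing} shows that this round adds at least $(1-o(1))\kappa/(4(C-z)\sqrt{2n})$ to $Z$.
Summing over $n\le(\frac12-o(1))t$ gives $z\ge\kappa/(4(C-z))$.
Hence
\[
C^2\ge4z(C-z)\ge\kappa=\log K-O(\log\log K)
\]

(b) Here $L_T\le B/(1-\rho)=o(T)$ and $\Lambda/B\le1/\log K$.
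Since $L_t$ is nondecreasing, \eqref{eq:closing} gives
\[
Z_T\ge(1-o(1))\,\frac T2\cdot\frac\Lambda{4B}=(1-o(1))\,\frac{T\log K}{8B}
\]
Finally $\rho B\le T/B$ and $T/B\ge1$, so $\rho L_T+\frac12=O(T/B)$, which is negligible in comparison.
\end{proof}

\end{document}
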